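# A gamma-corrected estimator in three-sample Mendelian randomization: exponentially small bias without normal or independent summary statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak-instrument corrections in summary-data Mendelian randomization usually treat the regression slopes from a genome-wide association study (GWAS) as independent normal variables with known variances. Slopes computed from the same individuals are not independent. We show by example that this matters: the modified debiased inverse-variance weighted estimator can keep a bias of the order it was designed to remove. We then describe the dependence exactly. For traits that are additive over independent loci, products of least-squares slopes at distinct loci have the same expectations as if independent slopes had been multiplied by one hidden gamma variable. Its law depends only on the sample size. Inverting this identity gives an explicit estimator with weights from an independent selection GWAS. Suppose that the variants are common and the traits satisfy boundedness conditions. Given the weights, the finite-sample bias is at most $C\exp(-c/\varphi)$ whenever $\varphi\le1$, where $\varphi$ measures how weak and how concentrated the instruments are. The bound holds for any number of loci, under balanced pleiotropy, and under any known overlap of the exposure and outcome samples. In a Gaussian submodel, no estimator with bounded second moment improves the order of the exponent, even from individual-level data. Under further conditions that exclude dominant loci, we also prove asymptotic normality with a corrected standard error.

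## 1 Introduction

Mendelian randomization (MR) estimates the effect of an exposure on an outcome by using single nucleotide polymorphisms (SNPs) as instrumental variables (IVs). Most applications have access only to the marginal regression slopes published by GWASs. Each SNP explains little of the exposure, so ratio estimators built from these slopes are biased. This paper asks how much of that bias can be removed when the slopes are treated as the least-squares statistics that they are.

Let the exposure and outcome GWASs contain $n_X$ and $n_Y$ individuals, of whom a known number $n_O\ge0$ belong to both. Write $n=n_X$. For individual $i$, let $Z_{ij}\in[0,2]$ be the genotype at the index SNP of locus $j$, and let $a_{ij}$ be the contribution of that locus to the exposure. We use the structural model

$$X_i=\sum_{j=1}^p a_{ij}+U_i+E_{Xi},\qquad Y_i=\beta_0X_i+\sum_{j=1}^p\alpha_jZ_{ij}+U_i+E_{Yi}.\tag{1}$$

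Here $\beta_0$ is the causal effect, $U_i$ is an unmeasured confounder, and $\alpha_j$ is a pleiotropic effect. The non-genetic residuals are $\varepsilon_i=U_i+E_{Xi}$ and $\varepsilon'_i=\beta_0\varepsilon_i+U_i+E_{Yi}$. Vectors such as $X$, $Z_j$, $a_j$ and $\varepsilon$ are indexed by the union of the two samples. We write $|\cdot|$ for the Euclidean norm and $\|W\|_q=(E|W|^q)^{1/q}$.

Put $\nu=n_X-1$ and $\nu'=n_Y-1$. Let $P_X$ be the projection that centers a vector within the exposure sample and sets its other entries to zero, and define $P_Y$ likewise. The summary statistics are

$$\hat\gamma_j=u_j^\top X,\quad u_j=\frac{P_XZ_j}{|P_XZ_j|^2},\qquad \hat\Gamma_j=u_j'^\top Y,\quad u'_j=\frac{P_YZ_j}{|P_YZ_j|^2}.$$

As in routine quality control, a SNP whose sample variance in a GWAS is below a threshold $s_0^2>0$ is discarded there. We then set $u_j=0$ or $u'_j=0$. Let $\pi_j$ and $\pi'_j$ be the probabilities that SNP $j$ is kept in the exposure and outcome GWAS, respectively.

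**Assumption 1.** For each $j$, the pairs $(Z_{ij},a_{ij})$ are bounded and independent and identically distributed over $i$, with $E(a_{ij}\mid Z_{ij})=\gamma_j(Z_{ij}-EZ_{ij})$. Also $\alpha_j\sim N(0,\tau_0^2)$ with $\tau_0\ge0$. The $p$ arrays $(Z_j,a_j)$, the $p$ effects $\alpha_j$, and the pair $(\varepsilon,\varepsilon')$ are mutually independent, and this pair has moments of all orders.

**Assumption 2.** We have $n_X,n_Y\ge10$, and for a constant $K\ge1$:

1. $K^{-1}\le n_Y/n_X\le K$, $|\beta_0|\le K$, and $\tau_0^2\max(n,p)\le K$;
2. $s_0^2\ge1/K$ and $\operatorname{Var}(Z_{ij})\ge s_0^2+1/K$ for all $j$;
3. $|a_{ij}|\le b_j$ for constants with $\sum_jb_j^2\le K$;
4. $\|\varepsilon\|_q+\|\varepsilon'\|_q\le K(\sqrt n+\sqrt q)$ for all $q\ge2$.

The usual linear model [1–3] is the case $a_{ij}=\gamma_j(Z_{ij}-EZ_{ij})$. Assumption 1 also covers an index SNP in linkage disequilibrium with unobserved causal variants, provided the two haplotypes are independent, identically distributed, and act additively. Condition 4 holds for independent sub-Gaussian residuals. It also holds for any fixed residuals with bounded mean square, so heavy-tailed or dependent residuals can be handled by conditioning on them. The number of loci is unrestricted.

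Most existing theory replaces (1) by a *working model* in which the $2p$ slopes are independent and normal with known variances. In that model Ye et al. [2] introduced the debiased inverse-variance weighted (dIVW) estimator, and Xu et al. [4] reduced its bias by penalization. Su et al. [1] proposed the modified dIVW (mdIVW) estimator. Their expansion lowers the bias from order $\varphi$ to order $\varphi^2$, where $\varphi=\psi^{-2}+(\psi\sqrt p)^{-1}$ and $\psi$ is an effective sample size. Andrews and Armstrong [5] obtained exact unbiasedness from normality, a known covariance, and known signs of the $\gamma_j$. Without a restriction on the parameters, unbiased estimation is impossible [6].

Less is known outside the normal model. Distribution-free bias corrections [7–9] need independent sampling units and reach a fixed polynomial order. Yang et al. [10] derived first-order theory for MR from an individual-level model with overlapping samples. Zhao et al. [3] noted that the slopes of independent SNPs are correlated and judged the correlation almost negligible. Each correlation is indeed small, but there are $p(p-1)$ of them and their effects accumulate.

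In this paper we work directly with (1). We first compute the expectation of every product of slopes at distinct loci (Theorem 1). We use the formula to construct an estimator with exponentially small bias in the three-sample design, where an independent selection GWAS supplies the weights (Theorem 2). We then give its standard error (Theorem 3) and a lower bound with an exponent of the same order (Theorem 4). Finally, we show that the improved bias order of the mdIVW estimator does not carry over from the working model to (1) (Theorem 5). To our knowledge, neither the identity nor a bias bound of this kind for actual least-squares summary statistics has appeared before.

## 2 Method

### 2.1 Joint moments of the summary statistics

Let $\zeta$ have independent standard complex normal entries, one for each individual, and put

$$A=\zeta^*P_X\zeta/\nu,\qquad B=\zeta^*P_Y\zeta/\nu'.$$

These are gamma variables with mean one and shapes $\nu$ and $\nu'$. They are independent when the samples are disjoint and equal when the samples coincide.

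**Theorem 1.** *Suppose Assumption 1 holds and $n_X,n_Y\ge2$. Then $E\hat\gamma_j=\pi_j\gamma_j$ and $E\hat\Gamma_j=\pi'_j\beta_0\gamma_j$. For all disjoint $S,S'\subset\{1,\dots,p\}$,*

$$E\Big(\prod_{j\in S}\hat\gamma_j\prod_{k\in S'}\hat\Gamma_k\Big)=E\big(A^{|S|}B^{|S'|}\big)\prod_{j\in S}E\hat\gamma_j\prod_{k\in S'}E\hat\Gamma_k.\tag{2}$$

*Moreover, with $\omega=\{n_O-n_O/n_X-n_O/n_Y+n_O^2/(n_Xn_Y)\}/\nu'\in[0,1]$,*

$$c_r:=E(A^rB)=\Big(1+\frac{\omega r}{\nu}\Big)\prod_{i=0}^{r-1}\Big(1+\frac i\nu\Big),\qquad \delta:=\operatorname{Var}(A-B)=\frac1\nu+\frac1{\nu'}-\frac{2\omega}{\nu}.\tag{3}$$

The proof is in Web Appendix A. The working model corresponds to $A=B=1$. The true factor in (2) involves only the three sample counts. It does not depend on allele frequencies, heritability, confounding, or the residual distribution, and so it can be removed without estimating anything.

### 2.2 The gamma-corrected estimator

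Let $g=(g_1,\dots,g_p)$ be fixed weights, normalized so that $|g|=1$. In practice they come from a selection GWAS that is independent of the other two, and all our statements are conditional on that GWAS. Any thresholding or shrinkage rule may be used. Define

$$D_j=g_j\hat\gamma_j,\quad N_j=g_j\hat\Gamma_j,\quad D=\sum_jD_j,\quad N=\sum_jN_j,\quad V=\sum_jD_j^2+\frac1n.$$

The ratio $N/D$ is a summary-data allele-score estimator [11]. Put $\theta_j=ED_j$ and $\theta=\sum_j\theta_j$. We suppose $\theta\ne0$. The estimators below are unchanged when $g$ changes sign, so we take $\theta>0$.

Let $e_r(D_{-j})$ be the $r$th elementary symmetric polynomial in $\{D_k:k\ne j\}$, with $e_0=1$. For real $T$, define

$$\hat\beta(T)=\sum_{j=1}^pN_jw_j(T),\qquad w_j(T)=\sum_{r=0}^{p-1}\frac{(-1)^rT^{r+1}}{(r+1)c_r}\,e_r(D_{-j}).$$

Every term is a product over distinct loci. For nonrandom $T$, Theorem 1 therefore gives

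$$E\hat\beta(T)=\sum_jE(N_j)\int_0^T\prod_{k\ne j}(1-t\theta_k)\,dt.\tag{4}$$

If $n_X=n_Y$, then $EN_j=\beta_0\theta_j$, and (4) equals exactly $\beta_0\{1-\prod_k(1-T\theta_k)\}$. The product is at most $\exp(-T\theta+T^2\sum_k\theta_k^2/2)$ in absolute value. Minimizing a sample version of this bound leads to the *gamma-corrected estimator*

$$\hat\beta_{\rm GC}=\hat\beta(\hat T),\qquad\hat T=D/V.$$

Apart from the weights, it uses only the slopes and the sample counts.

The construction has two precedents. If $c_r$ is replaced by one, $w_j(T)$ becomes $\int_0^T\prod_{k\ne j}(1-tD_k)\,dt$. Its Gaussian analogue $\int_0^\infty\exp(-tD-t^2V/2)\,dt$ is the Mills ratio used in [5]. The expansion of that ratio begins with $D^{-1}(1-V/D^2)$, a correction of the type used by Tin [7] and Su et al. [1].

Define the effective sample size $\psi=\sqrt n\,\theta$, and with $g_{\max}=\max_j|g_j|$ let

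$$\varphi=\frac{1+n\sum_j\theta_j^2}{\psi^2}+\frac{g_{\max}}{\psi}.$$

Suppose that the IVs are weak, with $\gamma_j=O(n^{-1/2})$ uniformly, and that $g_{\max}$ is of order $p^{-1/2}$. Then $\varphi$ is of order $\psi^{-2}+(\psi\sqrt p)^{-1}$. This is the expression in [1], with $\psi$ now measuring the strength of the chosen score.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\varphi\le1$. There are constants $c,C>0$, depending only on $K$, such that*

*(a)* $\quad\big|E\hat\beta_{\rm GC}-\beta_0\big|\le Ce^{-c/\varphi}$;

*(b)* $\quad\Big\|\hat\beta_{\rm GC}-\beta_0-\dfrac{N-\beta_0D}{\theta}\Big\|_2\le\dfrac{C\sqrt\varphi}{\psi}+Ce^{-c/\varphi}$.

The proof is in Web Appendix B. Part (a) bounds the actual expectation, and the bound decays faster than every power of $\varphi$. It includes the case where the exposure and outcome samples coincide, although the estimator uses no information about the correlation between $X$ and $Y$. Part (b) shows that the estimator has finite variance and the same leading term as $N/D$.

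### 2.3 Variance estimation

Let $R_j=N_j-\beta_0D_j$. The $R_j$ are correlated through $A-B$, so a sandwich variance computed across SNPs needs an extra term. Define

$$\hat V_{\rm GC}=\frac{\sum_j(N_j-\hat\beta_{\rm GC}D_j)^2}{D^2}+\delta\,\hat\beta_{\rm GC}^2.$$

**Theorem 3.** *Consider a sequence of models with fixed residuals $(\varepsilon,\varepsilon')$ that satisfy Assumptions 1 and 2 with the same $K$. Suppose that $\varphi$, $\varphi\log\psi$, $g_{\max}$ and $\max_jb_j$ tend to zero, and that $\liminf n\sum_jER_j^2>0$. Then*

$$\hat V_{\rm GC}^{-1/2}(\hat\beta_{\rm GC}-\beta_0)\xrightarrow{D}N(0,1).$$

The proof is in Web Appendix C. It also shows that the second term of $\hat V_{\rm GC}$ has the same order as the first when $\beta_0\theta$ stays away from zero.

### 2.4 A lower bound on the bias

Consider disjoint selection, exposure and outcome samples, each of size $n\ge10$. Let $Z_{ij}\sim{\rm Bin}(2,1/2)$, $a_{ij}=\gamma_j(Z_{ij}-1)$, $\tau_0=0$ and $U_i=0$. Let the errors be independent, with $E_{Xi}\sim N(0,1)$ and $E_{Yi}\sim N(0,2-\beta_0^2)$. For $L\ge1$ and $s\in[1,2]$, let $E_s$ denote expectation when

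$$\gamma_j=s\sqrt{L/(np)}\quad\text{for all }j,\qquad\beta_0=1/s.$$

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $1\le L\le\min(p,cn)$. Let $\tilde\beta$ be any function of the individual-level data, namely $(Z,X)$ in the first two samples and $(Z,Y)$ in the third. If $E_1\tilde\beta^2\le e^L$, then*

$$\sup_{1\le s\le2}\big|E_s\tilde\beta-1/s\big|\ge e^{-CL}.$$

The proof is in Web Appendix D. With $g_j=p^{-1/2}$ and $s_0^2=1/4$, this family satisfies Assumptions 1 and 2 with an absolute $K$, and $\varphi$ is of exact order $1/L$. Thus the exponent in Theorem 2(a) has the best possible order on this family, and individual-level data cannot improve it.

## 3 Comparison with the dIVW and mdIVW estimators

We now examine what the dependence does to estimators designed for the working model. Take two disjoint samples of size $n$. Let $Z_{ij}\sim{\rm Bin}(2,1/2)$, $a_{ij}=\gamma p^{-1/2}(Z_{ij}-1)$, $s_0^2=1/4$ and $\tau_0=0$. Let all $U_i$, $E_{Xi}$ and $E_{Yi}$ be independent standard normal. The SNPs explain the fraction $h^2=\gamma^2/(\gamma^2+4)$ of the variance of $X$.

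We supply both estimators with the true variances of the slopes, as the working model stipulates. These do not depend on $j$. With $\sigma^2=\operatorname{Var}(\hat\gamma_j)$, $\hat\theta_1=\sum_j\hat\gamma_j\hat\Gamma_j$ and $\hat\theta_2=\sum_j(\hat\gamma_j^2-\sigma^2)$, the definitions in [1,2] reduce to

$$\hat\beta_{\rm dIVW}=\frac{\hat\theta_1}{\hat\theta_2},\qquad\hat\beta_{\rm mdIVW}=\Big(1-\frac{2\sigma^2}{\hat\theta_2}-\frac{2p\sigma^4}{\hat\theta_2^2}\Big)\hat\beta_{\rm dIVW}.$$

Since $\hat\theta_2$ can be arbitrarily close to zero, we clip both estimators to a fixed bounded interval with $\beta_0$ in its interior.

**Theorem 5.** *In this setting, fix $\gamma>0$ and $\beta_0\ne0$, and let $p\to\infty$ with $p=o(\sqrt n)$. The clipped estimators satisfy*

$$n(E\hat\beta_{\rm dIVW}-\beta_0)\to2\beta_0(1+h^{-2}),\qquad n(E\hat\beta_{\rm mdIVW}-\beta_0)\to2\beta_0.$$

The proof is in Web Appendix E. The working model predicts a bias of order $n^{-2}$ for the mdIVW estimator here. Under (1), the fraction $h^2/(1+h^2)$ of the dIVW bias remains. With equal weights in the same example, $\varphi=O(1/p)$, so the bias of $\hat\beta_{\rm GC}$ is at most $Ce^{-cp}$. This is smaller than every power of $1/n$ when $p/\log n\to\infty$.

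## 4 Discussion

The dependence among GWAS slopes can be as large as the terms that higher-order MR methods correct. For products over distinct loci it reduces to a known gamma factor. Removing that factor gives exponentially small bias without normal summary statistics or known standard errors.

The results have limits. They concern least-squares slopes for traits that are additive across independent loci, and they do not cover logistic regression, covariate adjustment, interactions, or population structure. The weights must be independent of the exposure and outcome samples. The two-sample dIVW estimator uses squared slopes, to which (2) does not apply, and we do not know whether exponentially small bias is attainable in that design. We have not optimized the constants, and we report no simulations or data analysis.

# Supplementary material

Below, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line. Constants $C_q$ may also depend on $q$.

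## Web Appendix A: Proof of Theorem 1

### A.1 One locus

The entries of $u_j$ in the exposure sample are exchangeable and sum to zero, so $Eu_j=0$. Since $u_j$ is a function of $Z_j$,

$$E(a_ju_j^\top)=\gamma_jE\{(Z_j-EZ_j)u_j^\top\}.$$

Consider the last expectation. Its columns outside the exposure sample vanish by definition, and its rows outside that sample vanish by independence. The remaining block is invariant under simultaneous permutations of rows and columns, and it annihilates the constant vector. The matrix is therefore a multiple of $P_X$. Its trace is $E(u_j^\top Z_j)=\pi_j$. The same argument applies to $u'_j$, so

$$Eu_j=Eu'_j=0,\qquad E(a_ju_j^\top)=\pi_j\gamma_jP_X/\nu,\qquad E(a_ju_j'^\top)=\pi'_j\gamma_jP_Y/\nu'.\tag{A1}$$

### A.2 Products over loci

Put $a'_k=\beta_0a_k+\alpha_k(Z_k-EZ_k)$. Up to constants that centering removes,

$$X=\varepsilon+\sum_ka_k,\qquad Y=\varepsilon'+\sum_ka'_k.$$

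Let $J=S\cup S'$ and expand the product in (2). In each term, the factor indexed by $j\in J$ picks a source $\sigma(j)$, which is either a locus or the residual.

Suppose some locus $j\in J$ is never picked. Then that locus enters the term only through one linear occurrence of $u_j$ or $u'_j$, and the term has mean zero. There are only $|J|$ factors, so in every other term $\sigma$ is a permutation of $J$. Such a term contains no residual. Each $\alpha_k$ occurs in it at most once and may be replaced by its mean, zero.

Write $\tilde u_j=u_j$ and $M_j=P_X/\nu$ for $j\in S$, and $\tilde u_j=u'_j$ and $M_j=P_Y/\nu'$ for $j\in S'$. Apart from powers of $\beta_0$, a cycle $(j_1\cdots j_l)$ of $\sigma$ contributes

$$(\tilde u_{j_1}^\top a_{j_2})(\tilde u_{j_2}^\top a_{j_3})\cdots(\tilde u_{j_l}^\top a_{j_1})=\operatorname{tr}\{(a_{j_1}\tilde u_{j_1}^\top)\cdots(a_{j_l}\tilde u_{j_l}^\top)\}.$$

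The matrices for different loci are independent. By (A1), the left side of (2) equals

$$\prod_{j\in S}\pi_j\gamma_j\prod_{k\in S'}\pi'_k\beta_0\gamma_k\ \sum_\sigma\prod_{\text{cycles of }\sigma}\operatorname{tr}(M_{j_1}\cdots M_{j_l}).$$

The complex Gaussian moment formula [12] states that

$$E\prod_j\bar\zeta_{i_j}\zeta_{k_j}=\sum_\sigma\prod_j1\{k_j=i_{\sigma(j)}\}.$$

Hence the sum over permutations is $E\prod_{j\in J}\zeta^*M_j\zeta=E(A^{|S|}B^{|S'|})$. This proves (2), and the case $|J|=1$ gives the two means.

By unitary invariance, $E(\zeta\zeta^*\mid A)=AP_X+I-P_X$. Therefore $E(B\mid A)=\omega A+1-\omega$ with $\omega=\operatorname{tr}(P_XP_Y)/\nu'\in[0,1]$. Evaluating the trace gives the stated value of $\omega$. Now (3) follows from $EA^r=\prod_{i<r}(1+i/\nu)$ and $\operatorname{Var}(B)=1/\nu'$. ∎

## Web Appendix B: Proof of Theorem 2

Since $\gamma_j^2\operatorname{Var}(Z_{ij})\le b_j^2$, we have $\sum_j|g_j\gamma_j|\le K$. Together with the definition of $\varphi$, this gives

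$$\theta\le K,\qquad\frac1\varphi\le K^2n,\qquad\frac1n+\sum_j\theta_j^2\le\theta^2\varphi,\qquad\frac{g_{\max}}{\sqrt n}\le\theta\varphi.\tag{B1}$$

The sample variance of a genotype is a U-statistic with a bounded kernel. Hoeffding's inequality [16] therefore gives $1-\pi_j\le e^{-cn}$ and $1-\pi'_j\le e^{-cn}$. In particular,

$$\sum_j|EN_j-\beta_0\theta_j|\le Ce^{-cn}.\tag{B2}$$

### B.1 Moment bounds

Put $L_q=1+\sqrt{q/n}$.

**Lemma 1.** *For every fixed matrix $M$ with $p$ columns and every $q\ge2$,*

$$\|M(\hat\gamma-E\hat\gamma)\|_q\le\frac{CL_q}{\sqrt n}\big(\|M\|_F+\sqrt q\,\|M\|_{\rm op}\big),\qquad\|M(\hat\Gamma-E\hat\Gamma)\|_q\le\frac{C_q}{\sqrt n}\|M\|_F.$$

*Proof.* Call a vector $W$ $\sigma$-sub-Gaussian if $E\exp(x^\top W)\le\exp(\sigma^2|x|^2/2)$ for all $x$. A centered scalar with $\|W\|_q\le\sigma\sqrt q$ for all $q\ge2$ is $C\sigma$-sub-Gaussian [13]. For a $\sigma$-sub-Gaussian vector, the inequality of [14] implies

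$$P\{|MW|>\sigma(\|M\|_F+\sqrt{2t}\,\|M\|_{\rm op})\}\le e^{-t}.$$

Integrating this tail gives

$$\|MW\|_q\le C\sigma(\|M\|_F+\sqrt q\,\|M\|_{\rm op}).\tag{B3}$$

By Hoeffding's lemma, $a_j$ is $b_j$-sub-Gaussian. Given the unordered genotypes in the exposure sample, $u_j$ is a uniformly random permutation of numbers that sum to zero and have size at most $C/n$. Such a vector is negatively associated [15]. Thus, when the entries of $x$ have one sign, the conditional expectation of $\exp(x^\top u_j)$ is at most the product of the marginal expectations. Splitting a general $x$ by sign and applying the Cauchy–Schwarz inequality and Hoeffding's lemma shows that $u_j$ is $(C/n)$-sub-Gaussian. Also $|u_j|\le C/\sqrt n$.

Now write

$$\hat\gamma_j-E\hat\gamma_j=(u_j^\top a_j-\pi_j\gamma_j)+u_j^\top\varepsilon+\sum_{k\ne j}u_j^\top a_k.$$

The first term equals $\gamma_j(1\{u_j\ne0\}-\pi_j)+u_j^\top\{a_j-E(a_j\mid Z_j)\}$. By Hoeffding's lemma given $Z_j$, its $L^q$ norm is at most $Ce^{-cn/q}+C\sqrt{q/n}\le C\sqrt{q/n}$. These terms are centered and independent over $j$, so (B3) applies with $\sigma=C/\sqrt n$.

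Next let $J\subset\{1,\dots,p\}$, and let $W$ be independent of the loci in $J$. Given $W$, the vector $y$ with entries $1\{j\in J\}u_j^\top W$ is $(C|W|/n)$-sub-Gaussian. Hence

$$\|My\|_q\le Cn^{-1}\|W\|_q(\|M\|_F+\sqrt q\,\|M\|_{\rm op}).\tag{B4}$$

Taking $W=\varepsilon$ and $J=\{1,\dots,p\}$ handles the second term. For the third we use the standard decoupling identity. If $J$ is a uniformly random subset and $W_J=\sum_{k\notin J}a_k$, then

$$\sum_{k\ne j}u_j^\top a_k=4E_J\big(1\{j\in J\}u_j^\top W_J\big).$$

For each $J$, (B3) gives $\|W_J\|_q\le C\sqrt nL_q$. Minkowski's inequality and (B4) complete the first bound.

For $\hat\Gamma$, only the pleiotropic terms are new. The terms $\alpha_j1\{u'_j\ne0\}$ are independent and $\tau_0$-sub-Gaussian, with $\tau_0\le C/\sqrt n$. Given $\alpha$, the vector $\sum_{k\notin J}\alpha_k(Z_k-EZ_k)$ is $|\alpha|$-sub-Gaussian. Since $p\tau_0^2\le K$, its $L^q$ norm is at most $C_q\sqrt n$, and (B4) applies again. ∎

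Apply the lemma with $M=g^\top$ and $M=\operatorname{diag}(g)$, and use (B1). For all $q\ge2$,

$$\|D-\theta\|_q\le CL_q\sqrt{q/n}\le CL_q\theta\sqrt{q\varphi},\qquad\|\sqrt V\|_q\le CL_q\theta(\sqrt\varphi+\sqrt q\,\varphi).\tag{B5}$$

Define

$$R=\sum_jR_j,\qquad Q=|N|+\Big(\sum_jN_j^2\Big)^{1/2},\qquad H=\min(|D|^{-1},V^{-1/2}).$$

For fixed $q$,

$$\|R\|_q+\Big\|\Big(\sum_jR_j^2\Big)^{1/2}\Big\|_q\le\frac{C_q}{\sqrt n},\qquad\|Q\|_q\le C_q\theta,\qquad\|H\|_q\le\frac{C_q}\theta.\tag{B6}$$

The first two bounds follow from the lemma, (B1) and (B2). For the third, $H\le\sqrt n$ always, and $H\le2/\theta$ unless $|D-\theta|>\theta/2$. By (B5), that event has probability at most $C_q(\sqrt n\theta)^{-q}$.

Finally, apply Markov's inequality to (B5) with $q=c_0/\varphi$, where $c_0\le1$ is a small constant. By (B1), $L_q\le C$. For a suitable constant $C_1$, the event

$$\Omega=\{|D-\theta|\le\theta/2,\ V\le C_1\theta^2\varphi\}\quad\text{satisfies}\quad P(\Omega^c)\le Ce^{-c_0/\varphi}.\tag{B7}$$

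When $c_0/\varphi<2$, this bound is trivial.

### B.2 An integral representation

**Lemma 2.** *There is a complex measure $\rho$ on $\{z\ne0:|z|^2\le\operatorname{Re}z\}$ such that*

$$\int z^r\,d\rho=\frac1{c_r}\quad(r=0,1,\dots),\qquad\Big|\int z^{-1}d\rho-1\Big|\le\frac Cn.$$

*Writing $m=\operatorname{Re}z\in(0,1]$, we also have, for every $x\ge0$,*

$$\int m^{-2}e^{-mx}\,d|\rho|\le C(e^{-x/4}+e^{-cn}).\tag{B8}$$

*Proof.* In this proof $\Gamma$ is the gamma function. Laplace's formula states that, for $k>1$,

$$\frac1{2\pi}\int_{\mathbb R}e^{\nu+iy}(\nu+iy)^{-k}dy=\frac1{\Gamma(k)}.$$

Put

$$f(s)=\frac{\Gamma(\nu)e^\nu\nu^{1-\nu}}{2\pi}\,e^{i\nu s}(1+is)^{-\nu}.$$

Then $\int(1+is)^{-r}f(s)\,ds=\nu^r\Gamma(\nu)/\Gamma(\nu+r)$ for $r\ge-1$. Stirling's formula gives $|f(s)|\le C\sqrt\nu(1+s^2)^{-\nu/2}$.

Let $\xi=\exp(-\omega W/\nu)$ with $W$ standard exponential, so that $E\xi^r=(1+\omega r/\nu)^{-1}$ for $r\ge-1$. Let $\rho$ be the image of the product of $f(s)\,ds$ and the law of $\xi$ under the map $z=\xi/(1+is)$. Then $m=\xi/(1+s^2)\ge|z|^2$. The moments for $r\ge0$ are as stated, and $\int z^{-1}d\rho=(1-1/\nu)/(1-\omega/\nu)$.

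Since $\nu\ge9$, the integral $\int(1+s^2)^2|f(s)|\,ds$ is at most $C$, and its part over $|s|>1$ is at most $Ce^{-cn}$. Likewise $E\xi^{-2}\le C$ and $E(\xi^{-2};\xi<1/2)\le Ce^{-cn}$. Outside these two regions $m\ge1/4$, which proves (B8). ∎

Define the polynomials

$$F(y)=\prod_k(1-yD_k),\qquad F_j(y)=\prod_{k\ne j}(1-yD_k),\qquad G(y)=\sum_jN_jF_j(y).$$

By Lemma 2,

$$w_j(T)=\int\!\!\int_0^TF_j(tz)\,dt\,d\rho,\qquad\hat\beta(T)=\int\!\!\int_0^TG(tz)\,dt\,d\rho.$$

For real $x$ and complex $y$, we have $|1-yx|\le\exp(-x\operatorname{Re}y+|y|^2x^2/2)$, and this exponent is at least $-1/2$. Consequently

$$|F(y)|,\ |F_j(y)|\le2\exp(-D\operatorname{Re}y+|y|^2V/2).\tag{B9}$$

The identity $F_j=F+yD_jF_j$ and the Cauchy–Schwarz inequality give

$$|G(y)|\le2Q(1+|y|\sqrt V)\exp(-D\operatorname{Re}y+|y|^2V/2).\tag{B10}$$

Suppose $y=tz$ with $t$ between $0$ and $\hat T$. Then $t^2V\le tD$ and $|z|^2\le m$, so the exponential in (B9) and (B10) is at most $\exp(-m|tD|/2)$. Since $\min(|\hat T|,|D|^{-1})\le H$, it follows from (B8) that

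$$\int\!\!\int_0^{|\hat T|}t^ke^{-mt|D|/2}\,dt\,d|\rho|\le CH^{k+1},\qquad k=0,1.$$

Write $w_j=w_j(\hat T)$ and $w_0=\int\int_0^{\hat T}F(tz)\,dt\,d\rho$. Using $F_j=F+yD_jF_j$ once more, we obtain for every $x\in\mathbb R^p$

$$|w_0|\le CH,\qquad\Big|\sum_jx_jw_j-w_0\sum_jx_j\Big|\le C|x|\sqrt VH^2.\tag{B11}$$

These inequalities hold for every realization of the data. In particular $|\hat\beta_{\rm GC}|\le CQH$, so $\|\hat\beta_{\rm GC}\|_2\le C$ by (B6).

### B.3 Bias of the gamma-corrected estimator

We compare $\hat T$ with the nonrandom value $T_0=\eta/(\theta\varphi)$. The constant $\eta\le\min\{1,1/(2C_1)\}$ is fixed in Step 3.

*Step 1: the mean at $T_0$.* For $0\le t\le T_0$, (B1) gives $t^2\sum_k\theta_k^2\le t\theta$. The argument for (B9) then bounds $|\prod_k(1-t\theta_k)|$ by $2e^{-t\theta/2}$, with or without one factor omitted. By (4), (B2) and $1/\theta\le\sqrt n$,

$$|E\hat\beta(T_0)-\beta_0|\le Ce^{-\eta/(2\varphi)}+C\sqrt n\,e^{-cn}.$$

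*Step 2: the event $\Omega$.* On $\Omega$ we have $\hat T\ge T_0$, $D\ge\theta/2$ and $\sqrt V\le C\theta$. By (B10) and (B8),

$$\begin{aligned}|\hat\beta(\hat T)-\hat\beta(T_0)|&\le CQ\int\!\!\int_{T_0}^\infty(1+t\theta)e^{-mt\theta/4}\,dt\,d|\rho|\\&\le\frac{CQ}\theta\int m^{-2}e^{-m\eta/(8\varphi)}\,d|\rho|\le\frac{CQ}\theta\big(e^{-\eta/(32\varphi)}+e^{-cn}\big).\end{aligned}$$

By (B6), $EQ/\theta\le C$.

*Step 3: the complement of $\Omega$.* We need a second-moment bound for $\hat\beta(T_0)$. Write $G(y)=\sum_rG_ry^r$, so that $G_0=N$ and

$$\hat\beta(T_0)=\sum_r\frac{G_rT_0^{r+1}}{(r+1)c_r}.$$

For $r\ge1$, apply Cauchy's estimate on the circle $|y|=(|D|/r+\sqrt{V/r})^{-1}$. On this circle $|yD|\le r$ and $|y|^2V\le r$. Thus (B10) gives

$$|G_r|\le C^rQ\big(|D|/r+\sqrt{V/r}\big)^r.$$

By Hölder's inequality, (B5) with $q=4r$, and $2\sqrt{\varphi/r}\le r^{-1}+\varphi$,

$$\|G_r\|_2\le\theta^{r+1}\{CL_r(r^{-1}+\varphi)\}^r.$$

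The gamma correction cancels the factor $L_r^r$. Indeed, pairing the factors $i$ and $r-1-i$ in (3) yields

$$c_r\ge\{1+(r-1)/\nu\}^{r/2}\ge(L_r/2)^r.$$

Hence, for a constant $C_2$ that does not depend on $\eta$,

$$\|\hat\beta(T_0)\|_2\le\frac C\varphi\Big[1+\sum_{r\ge1}\Big\{C_2\eta\Big(\frac1{r\varphi}+1\Big)\Big\}^r\Big].$$

Now fix $\eta$ so small that $2C_2\eta\le c_0/4$. Using $(x+y)^r\le(2x)^r+(2y)^r$ and $r^r\ge r!$, we get

$$\|\hat\beta(T_0)\|_2\le C\varphi^{-1}e^{c_0/(4\varphi)}.$$

Together with $\|\hat\beta_{\rm GC}\|_2\le C$, (B7) and the Cauchy–Schwarz inequality, this gives

$$E\{|\hat\beta(\hat T)-\hat\beta(T_0)|;\Omega^c\}\le C\varphi^{-1}e^{-c_0/(4\varphi)}.$$

Adding the three bounds and using $n\ge1/(K^2\varphi)$ proves part (a).

### B.4 The linear approximation

Let $J_0=\sum_jD_jw_j$, so that

$$\hat\beta_{\rm GC}-\beta_0=\sum_jR_jw_j+\beta_0(J_0-1).$$

Because $\sum_jD_jF_j=-F'$,

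$$J_0=\int z^{-1}\{1-F(\hat Tz)\}\,d\rho.$$

Here $|z|^{-1}\le m^{-1}$ and $|F(\hat Tz)|\le2\exp\{-mD^2/(2V)\}$. By Lemma 2, $|J_0-1|$ is always at most $C$, and on $\Omega$ it is at most $C/n+Ce^{-c/\varphi}$. Therefore

$$\|J_0-1\|_4\le C/n+Ce^{-c/\varphi}\le C\varphi.$$

By (B11),

$$|\theta w_0-J_0|\le CH|D-\theta|+CVH^2.$$

The right side has $L^4$ norm at most $C\sqrt\varphi$ by (B5) and (B6). Hence $\|\theta w_0-1\|_4\le C\sqrt\varphi$. Applying (B11) with $x_j=R_j$ gives

$$\Big|\sum_jR_jw_j-\frac R\theta\Big|\le\frac{|\theta w_0-1|\,|R|}\theta+C\Big(\sum_jR_j^2\Big)^{1/2}\sqrt VH^2.$$

By (B5), (B6) and Hölder's inequality, the $L^2$ norm of the right side is at most $C\sqrt\varphi/\psi$. Finally, $1/n\le K^2/\psi^2\le K^2\sqrt\varphi/\psi$. This proves part (b). ∎

## Web Appendix C: Proof of Theorem 3

By (B1), $n\to\infty$. It suffices to consider subsequences along which the bounded quantities $n\sum_jER_j^2$ and $n\beta_0^2\theta^2\delta$ converge, say to $\sigma_1^2>0$ and $\sigma_2^2$.

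Put $\Delta_j=\sqrt n(\hat\Gamma_j-\beta_0\hat\gamma_j)$ and $x_j=\sqrt nR_j=g_j\Delta_j$. Lemma 1 and the bounds on $\pi_j$ and $\pi'_j$ give $\|\Delta_j\|_q\le C_q$.

### C.1 Convergence of the sum of squares

We have

$$\operatorname{Var}\Big(\sum_jx_j^2\Big)\le Cg_{\max}^2+\max_{j\ne k}|\operatorname{Cov}(\Delta_j^2,\Delta_k^2)|.$$

Let $b'_l=b_l+\tau_0$ and $\bar b=\max_lb'_l$. Then $\sum_lb_l'^2\le C$ and $\bar b\to0$.

Fix $j\ne k$. Define $\Delta_j^\circ$ as $\Delta_j$ with $(a_k,a'_k)$ removed from the traits, and define $\Delta_k^\circ$ symmetrically. Since $|u_j|,|u'_j|\le C/\sqrt n$, we have $\|\Delta_j-\Delta_j^\circ\|_4\le C\bar b$. These replacements therefore change the covariance by $O(\bar b)$.

Let $v_l=(a_l,a'_l)$ and $W=(\varepsilon,\varepsilon')+\sum_{l\ne j,k}v_l$. Then $\Delta_j^\circ=o_j+\ell_j^\top W$, where

$$o_j=\sqrt n(u_j'^\top a'_j-\beta_0u_j^\top a_j),\qquad\ell_j=\sqrt n(-\beta_0u_j,u'_j)$$

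depend only on locus $j$ and $\alpha_j$. The proof of Lemma 1 gives $\|o_j\|_2\le C$ and $\|\Sigma_j\|_{\rm op}\le C/n$, where $\Sigma_j=E\ell_j\ell_j^\top$. It follows that $\mu_j=E(o_j\ell_j)$ has $|\mu_j|\le C/\sqrt n$.

Given $W$, the variables $\Delta_j^\circ$ and $\Delta_k^\circ$ are independent. The covariance of their squares is thus $\operatorname{Cov}\{f_j(W),f_k(W)\}$, where

$$f_j(W)=Eo_j^2+2\mu_j^\top W+W^\top\Sigma_jW.$$

The $v_l$ are independent and centered, with $\|Ev_lv_l^\top\|_{\rm op}\le Cb_l'^2$ and $\|v_l\|_4\le Cb'_l\sqrt n$. Also $\|W-v_l\|_2\le C\sqrt n$. Therefore

$$f_j(W)-f_j(W-v_l)=2\{\mu_j+\Sigma_j(W-v_l)\}^\top v_l+v_l^\top\Sigma_jv_l$$

has second moment at most $C(b_l'^2/n+b_l'^4)$. The residuals are fixed, so the Efron–Stein inequality [13] bounds $\operatorname{Var}f_j(W)$ by the sum of these second moments. That sum is at most $C(n^{-1}+\bar b^2)$.

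Thus $\sum_jx_j^2\to\sigma_1^2$ in $L^2$. All higher moments are bounded, so the convergence holds in every $L^q$.

### C.2 Convergence of moments

Let $y_j=\sqrt n(B\,EN_j-\beta_0A\theta_j)$. Expanding each product and applying Theorem 1 gives

$$Ee_r(x_1,\dots,x_p)=Ee_r(y_1,\dots,y_p)\quad\text{for every }r.\tag{C1}$$

We use Newton's identities in the form of the formal power series

$$\sum_re_r(x)t^r=\exp\Big\{\sum_{l\ge1}\frac{(-1)^{l-1}t^l}{l}\sum_jx_j^l\Big\}.$$

On the left of (C1), $\sum_jx_j=\sqrt nR$ is bounded in every $L^q$, and $\sum_jx_j^2\to\sigma_1^2$. For fixed $l\ge3$ and $q$, $\|\sum_jx_j^l\|_q=O(g_{\max}^{l-2})\to0$.

On the right, $B-A=\zeta^*M\zeta$ with $M=P_Y/\nu'-P_X/\nu$, so its $l$th cumulant is $(l-1)!\operatorname{tr}M^l$. Here $\operatorname{tr}M=0$, $\operatorname{tr}M^2=\delta$ and $\operatorname{tr}M^l=O(n^{1-l})$. By (B2), the moments of $\sum_jy_j$ therefore converge to those of $N(0,\sigma_2^2)$. Since $\sum_j\theta_j^2\le K^2\varphi\to0$, all higher power sums of the $y_j$ tend to zero in every $L^q$.

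Hence (C1) says that, coefficient by coefficient,

$$e^{-\sigma_1^2t^2/2}\sum_r\frac{E(\sqrt nR)^r}{r!}t^r\longrightarrow e^{\sigma_2^2t^2/2}.$$

By the method of moments, $\sqrt nR\xrightarrow{D}N(0,\sigma_1^2+\sigma_2^2)$. The assumptions give $\psi e^{-c/\varphi}\to0$, so Theorem 2(b) shows that $\psi(\hat\beta_{\rm GC}-\beta_0)$ has the same limit.

Finally, $D/\theta\to1$ and $\hat\beta_{\rm GC}-\beta_0\to0$ in probability, and $\sqrt{nV}\,|\hat\beta_{\rm GC}-\beta_0|=O_p(\sqrt\varphi)$. The two terms of $\psi^2\hat V_{\rm GC}$ therefore converge in probability to $\sigma_1^2$ and $\sigma_2^2$. Slutsky's theorem completes the proof. ∎

## Web Appendix D: Proof of Theorem 4

We apply a change-of-measure bound, in the spirit of [17], to a finite difference of high order. For an integer $k\ge1$, define

$$\nabla f=\sum_{i=0}^k(-1)^i\binom kif(i/k).$$

Then $\nabla x^r=0$ for $r<k$, and $|\nabla x^r|\le2^k$ for all $r$. Also

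$$\nabla\frac1{1+x}=\frac{k!\,k^{-k}}{\prod_{i=1}^k(1+i/k)}\ge(2e)^{-k}.$$

The law of the outcome sample does not depend on $s$. Let $W\in\mathbb R^{2n}$ contain the genetic values at $s=1$ of the individuals in the other two samples. It is $\sqrt{L/n}$-sub-Gaussian, so (B3) gives $E|W|^{2r}\le\{CL(1+r/n)\}^r$.

Let $\ell_x$ be the likelihood ratio of $s=1+x$ to $s=1$. Given the genotypes, the model is a Gaussian shift, and $E_1(\ell_x\ell_y\mid Z)=\exp(xy|W|^2)$. Hence

$$E_1(\nabla\ell)^2=\sum_{r\ge k}\frac{E|W|^{2r}}{r!}(\nabla x^r)^2\le4^k\sum_{r\ge k}\Big\{C\Big(\frac Lr+\frac Ln\Big)\Big\}^r.$$

Take $k=\lceil C_3L\rceil$ with $C_3\ge1$ large, and take the constant $c$ in the theorem small. The expression in braces is then at most $10^{-4}$, so $E_1(\nabla\ell)^2\le2\cdot50^{-2k}$. By the Cauchy–Schwarz inequality and $k\ge L$,

$$|\nabla E_{1+x}\tilde\beta|=|E_1(\tilde\beta\,\nabla\ell)|\le\sqrt2\,e^{L/2}50^{-k}\le\tfrac12(2e)^{-k}.$$

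It follows that

$$2^k\sup_{1\le s\le2}|E_s\tilde\beta-1/s|\ge\Big|\nabla\Big(E_{1+x}\tilde\beta-\frac1{1+x}\Big)\Big|\ge\tfrac12(2e)^{-k}.$$

Since $k\le(C_3+1)L$, the theorem follows. ∎

## Web Appendix E: Proof of Theorem 5

Assumptions 1 and 2 hold with $K$ depending only on $\gamma$ and $\beta_0$. Let $\mu=E\hat\gamma$ and $t=|\mu|^2$, so that $t\to\gamma^2$. The sample sizes are equal, so $E\hat\Gamma=\beta_0\mu$. Put $d=\hat\gamma-\mu$ and

$$\Lambda=\frac{\mu^\top d}t,\qquad x_1=\frac{\hat\theta_1}{\beta_0t}-1,\qquad x_2=\frac{\hat\theta_2}t-1=2\Lambda+\frac{|d|^2-p\sigma^2}t.$$

Then $Ex_1=Ex_2=0$, and $E(x_1\mid\hat\gamma)=\Lambda$ because the samples are independent.

By Lemma 1, $|d|^2$ and $|\hat\Gamma-\beta_0\mu|^2$ are $O(p/n)=o(n^{-1/2})$ in every $L^q$. The same lemma then shows that $\Lambda$, $x_1$ and $x_2$ are $O(n^{-1/2})$ in every $L^q$. Consequently

$$Ex_2^2-Ex_1x_2=2E\Lambda^2+o(n^{-1}).$$

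Theorem 1 gives $\operatorname{Cov}(\hat\gamma_j,\hat\gamma_k)=\mu_j\mu_k/\nu$ for $j\ne k$. All $\mu_j$ are equal, so

$$E\Lambda^2=\frac{\sigma^2}t+\frac{1-1/p}\nu.$$

Moreover,

$$\sigma^2=\gamma_j^2\pi_j(1-\pi_j)+\{\operatorname{Var}(X_i)-\gamma_j^2/2\}E|u_j|^2,$$

and $nE|u_j|^2\to2$ by bounded convergence. Thus $n\sigma^2/t\to h^{-2}$.

Consider the event that $|x_1|$ and $|x_2|$ are below a sufficiently small constant. Its complement has probability $O(n^{-q})$ for every $q$. The complement therefore contributes $o(n^{-1})$ to the means of the clipped estimators and of any fixed polynomial in $x_1$ and $x_2$. On the event itself, clipping is inactive for large $n$, and

$$\hat\beta_{\rm dIVW}=\beta_0(1+x_1-x_2-x_1x_2+x_2^2)+O(|x_1|^3+|x_2|^3),$$

$$\hat\beta_{\rm mdIVW}=\hat\beta_{\rm dIVW}-\frac{2\beta_0\sigma^2}t+O\Big(\frac{|x_1|+|x_2|}n+\frac p{n^2}\Big).$$

Taking expectations, the two biases are $2\beta_0(\sigma^2/t+1/n)+o(n^{-1})$ and $2\beta_0/n+o(n^{-1})$, respectively. ∎
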